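# Restricted Isometry Without Incoherence: Sharp Worst-Case Block Rates for Row-Mixed Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many acquisition systems can combine the rows of a transform matrix $U$ only within prescribed blocks. Existing restricted isometry guarantees for such systems pay for the coherence of $U$ and for several logarithms of the dimension. We show that both costs disappear once each of the $m$ blocks supplies on the order of $\log m$ Gaussian combinations. Let $U$ be any orthogonal matrix with blocks of $k$ rows, and consider all supports whose columns carry energy at most $d\le k$ in every block. With high probability, $\delta^{-2}[(2+\epsilon)d\log(k/d)+C_\epsilon(d+\log 2m)]$ combinations per block give distortion at most $\delta$ on all these supports at once. For sparsity in levels, we obtain a finer bound given by an explicit curve. Both the curve and, as $d/k\to0$, the constant 2 are optimal in the worst case over $U$. Indeed, we construct orthogonal matrices for which every block-diagonal design with per-block rate below the curve is arbitrarily ill-conditioned, although each single support can be sensed stably at any rate above its dimension count. We also give a linearly convergent decoder and, with polylogarithmic losses, a coherence-free bound for randomly subsampled matrices with one Rademacher row per block.

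## I. INTRODUCTION

### A. Background

Compressive sensing seeks to recover a structured vector $x\in\mathbb R^p$ from observations $y=Ax+e$, where $A$ has $n<p$ rows. Guarantees that hold for all signals simultaneously usually rest on the restricted isometry property (RIP), which we use in the following form.

*Definition 1:* A matrix $A$ has *distortion at most $\delta$* on a family of supports if
$$\big|\,\|Ax\|_2-\|x\|_2\,\big|\le\delta\|x\|_2$$
for every $x$ supported on a member of the family.

A dense Gaussian matrix has small distortion on all supports of size $S$ once $n$ is of order $S\log(ep/S)$. Physical systems more often observe $x$ through a fixed unitary matrix $U$. Random rows of $U$ suffice when $n$ exceeds $\mu^2S$ by a polylogarithmic factor, where $\mu=\sqrt p\max_{i,j}|U_{ij}|$ is the coherence [2]–[4]. For $\mu=1$, this factor was recently reduced to $\log(2S)\log(ep/S)$ [5].

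Bajwa, Sayeed and Nowak [1] pointed out that multiple-antenna receivers and sub-Nyquist samplers [6] cannot select individual rows. These systems implement $RU$ with a block-diagonal $R$. For one Rademacher row per block, followed by random subsampling, [1] proves the RIP with order $\mu^2S\log^3p\log^2S$ rows. For $m$ equal subgaussian blocks with any number of rows each, Eftekhari, Yap, Rozell and Wakin [7] used the chaos bound of [8] to show that
$$n\ge C\delta^{-2}\min(\mu^2,m)\,S\log^2S\log^2p \tag{1}$$
suffices.

These results express what [1] calls the principle of incoherent measurements. They leave open the design question behind it: for an arbitrary $U$, how many measurements must each block supply?

### B. Row-Mixed Matrices and Their Loads

Throughout, $U$ is a real $p\times N$ matrix with orthonormal rows. The main case is $N=p$, and complex unitary matrices are covered by $N=2p$ (Remark 2). The rows are partitioned into blocks $B_1,\dots,B_m$ of sizes $k_1,\dots,k_m$. Logarithms are natural, $C$ denotes an absolute constant, and $C_\epsilon$ depends only on $\epsilon$.

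*Definition 2:* The *Gaussian row-mixed matrix* with $r_i\ge1$ rows in block $i$ is $A=RU$, where
$$R=\operatorname{diag}\big(r_1^{-1/2}G_1,\dots,r_m^{-1/2}G_m\big)$$
and the $G_i$ are independent $r_i\times k_i$ standard Gaussian matrices.

*Definition 3:* Let $w_{ij}=\sum_{s\in B_i}U_{sj}^2$. The *load* of a support $T$ on block $i$ is $d_i(T)=\sum_{j\in T}w_{ij}$. Given budgets $d_1,\dots,d_m>0$, we call $T$ *admissible* if $d_i(T)\le d_i$ for all $i$.

For orthogonal $U$, the loads add up to $|T|$. Thus $d_i(T)$ is the share of the signal's degrees of freedom that block $i$ sees.

We also allow fractional supports. Put
$$\Theta=\Big\{\theta\in[0,1]^N:\sum_j\theta_jw_{ij}\le d_i\ \text{for all } i\Big\},\qquad \|u\|_\Theta=\max_{\theta\in\Theta}\Big(\sum_j\theta_ju_j^2\Big)^{1/2},$$
and let $\|\cdot\|_*$ be the dual norm. With products taken entrywise,
$$\|x\|_2\le\|x\|_*,\qquad \|\sqrt\theta\,x\|_*\le\|x\|_2\quad(\theta\in\Theta). \tag{2}$$
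In particular, $\|x\|_*=\|x\|_2$ whenever $x$ has admissible support.

### C. Main Results

The first result makes no assumption on the coherence of $U$ or on the number of admissible supports.

*Theorem 1:* Let $\epsilon\in(0,1)$, $\delta>0$, $L\ge0$ and $t\ge1$. Suppose that, for every $i$,
$$r_i\ge\delta^{-2}\big[(2+\epsilon)Ld_i+C_\epsilon\,(k_ie^{-L}+t+\log m)\big]. \tag{3}$$
Then, with probability at least $1-5e^{-t}$, the Gaussian row-mixed matrix satisfies
$$\big|\,\|Ax\|_2-\|Ux\|_2\,\big|\le\delta\|x\|_*\qquad\text{for all }x\in\mathbb R^N. \tag{4}$$
In particular, if $U$ is orthogonal, $A$ has distortion at most $\delta$ on all admissible supports.

*Remark 1:* For $k_i=k$ and $d_i=d\le k$, the choice $L=\log(k/d)$ turns (3) into
$$r_i\ge\delta^{-2}\big[(2+\epsilon)\,d\log(k/d)+C_\epsilon(d+t+\log m)\big]. \tag{5}$$
Apart from the term $\log m$, this is the usual count for a stand-alone Gaussian matrix acting on $d$-sparse vectors in $\mathbb R^k$. Yet the part of $Ux$ in a block need not be sparse in any fixed basis. For ordinary $S$-sparsity, one can take $md=\min(\mu^2S,mS,p)$. So, once every block has $C\delta^{-2}(t+\log m)$ rows, the four logarithms in (1) are replaced by one.

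*Remark 2:* If $U$ is a complex unitary matrix, apply Theorem 1 to $[\operatorname{Re}U,\,-\operatorname{Im}U]$. This matrix has orthonormal rows. It maps the real coordinates of $x$ to $\operatorname{Re}(Ux)$, and those of $-\mathrm ix$ to $\operatorname{Im}(Ux)$. Hence (3), with loads computed from $|U_{sj}|^2$, gives distortion at most $\sqrt2\,\delta$.

The second result concerns sparsity in levels [11]. For a standard normal variable $Z$ and $\sigma\in(0,1]$, define $q_\sigma\ge0$ by $\Pr(|Z|>q_\sigma)=\sigma$, and set
$$\Psi(\sigma)=\mathbb E\big[Z^2\,\mathbf 1\{|Z|>q_\sigma\}\big]. \tag{6}$$
Then $\sigma\le\Psi(\sigma)\le2\sigma\log(e/\sigma)$, and $\Psi(\sigma)\sim2\sigma\log(1/\sigma)$ as $\sigma\to0$. Partition the columns into levels $X_1,\dots,X_J$ of sizes $N_1,\dots,N_J$, and let
$$\nu_{il}=N_l\max_{j\in X_l}w_{ij}.$$

*Theorem 2:* Let $\epsilon,\delta,t$ be as in Theorem 1, and let $\sigma_1,\dots,\sigma_J\in(0,1]$. Suppose that, for every $i$,
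$$r_i\ge\delta^{-2}\Big[(1+\epsilon)\sum_l\nu_{il}\Psi(\sigma_l)+C_\epsilon(J+t+\log m)\Big]. \tag{7}$$
Then, with probability at least $1-5e^{-t}$, the Gaussian row-mixed matrix satisfies $|\,\|Ax\|_2-\|Ux\|_2\,|\le\delta\|x\|_2$ for every $x$ with at most $\sigma_lN_l$ nonzero entries in each level $X_l$.

The third result shows that $\Psi$ cannot be lowered at any point. This remains so if $R$ is designed with full knowledge of $U$, and if any fixed condition number is acceptable.

*Theorem 3:* Let $\sigma,\eta\in(0,1)$ and $0<\rho<\Psi(\sigma)$. There are constants $J$ and $K$ with the following property. For every sufficiently large $k$, there is an orthogonal matrix $U$ with $m\le k^K$ blocks of $k$ rows and with $J$ levels of columns, such that:

(i) $\sum_l\nu_{il}\le(1+\eta)k$ for every block $i$;

(ii) for every real block-diagonal $R$ with at most $\rho k$ rows in each block, some unit vector $x$ with at most $\sigma N_l$ nonzero entries in each level satisfies $\|RUx\|_2\le\eta\|R\|$.

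Here $\|R\|$ is the operator norm. Every vector is a sum of $O(1/\sigma)$ disjointly supported vectors of the kind in (ii). So (ii) says that the condition number of $RU$ on such vectors is arbitrarily large.

*Remark 3:* Consider orthogonal matrices with $\sum_l\nu_{il}\le(1+o(1))k$ and $J+\log m=o(k)$, and sparsity $\sigma$ in every level. By Theorems 2 and 3, the worst-case critical per-block rate for stable sensing in this class is exactly $\Psi(\sigma)$. The supports in Theorem 3 have loads at most $(1+\eta)\sigma k$, so the constant 2 in (5) is also optimal as $d/k\to0$.

*Remark 4:* Dimension counting, as in [15], suggests the rate $\sigma$ instead. That rate is achievable if either of two constraints is dropped.

- *A single support.* For one fixed $T$, it suffices that $r_i\ge\delta^{-2}[(1+\epsilon)d_i(T)+C_\epsilon(t+\log m)]$. This is proved at the end of Section II.
- *No block structure.* A dense Gaussian matrix with $\rho p$ rows has bounded condition number on all $\sigma p$-sparse vectors whenever $\rho>\sigma$. Indeed, on the event that its norm is bounded, a net argument bounds the probability that a given submatrix has a singular value below $c$ by $e^{O(p)}c^{(\rho-\sigma)p}$. For small $c$, this can be summed over all supports.

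Theorem 3 shows that the two constraints together can force a much higher rate. For example, $\Psi(0.05)\approx0.28$.

Finally, loads also replace coherence for the matrices of [1], in the Bernoulli sampling model and with polylogarithmic losses.

*Proposition 1:* Let $N\ge2$ and $\delta\in(0,1]$. From each block, form one combination of its rows with independent Rademacher coefficients. Keep the $i$th combination independently with probability $\pi_i\in(0,1]$, scale it by $\pi_i^{-1/2}$, and call the resulting matrix $A$. If $\pi_i\ge C\delta^{-2}d_i\log^6N$ for all $i$, then
$$\mathbb E\max_{\|x\|_*\le1}\big|\,\|Ax\|_2^2-\|Ux\|_2^2\,\big|\le\delta .$$

### D. Organization

Section II proves Theorems 1 and 2, and Section III proves Theorem 3. Section IV gives a decoder and an application to Fourier measurements of wavelet-sparse signals. Section V discusses limitations and related work. Proposition 1 is proved in the Appendix.

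## II. PROOF OF THE UPPER BOUNDS

The proof has three steps. A comparison inequality first replaces each matrix $G_i$ by one Gaussian vector. We must then control a weighted sum of these vectors whose weights are chosen after the vectors are seen. The second step shows that, after a small correction, every such sum behaves like a martingale. The third step applies a suitable potential function to it.

In this section $\epsilon\in(0,1/2]$. At the end, it is chosen small relative to the $\epsilon$ of the theorems. Let $r_*=\min_ir_i$. Let $g_1,\dots,g_m\in\mathbb R^p$ be independent, with $g_i$ standard Gaussian on $B_i$ and zero elsewhere. For $a\in[0,\infty)^m$, write
$$g(a)=\sum_ia_ir_i^{-1/2}g_i .$$
Let $\mathcal A$ be the set of such $a$ with $\|a\|_2\le1$ and all entries in $(\epsilon/\sqrt m)\mathbb Z$. For a compact subset $\mathcal K$ of the Euclidean unit ball of $\mathbb R^N$, put
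$$\Gamma(a)=\max_{x\in\mathcal K}|\langle Ux,g(a)\rangle|.$$

The first step uses the following classical result [16], [17].

*Theorem 4 (Slepian–Gordon):* Let $X_{x,v}$ and $Y_{x,v}$ be centered Gaussian processes with continuous paths on a product of compact sets. Suppose that $\mathbb EX_{x,v}X_{x',v'}\ge\mathbb EY_{x,v}Y_{x',v'}$, with equality when $x=x'$. Then, for every continuous function $c$,
$$\Pr\big(\max_vX_{x,v}\ge c(x)\text{ for all }x\big)\ge\Pr\big(\max_vY_{x,v}\ge c(x)\text{ for all }x\big).$$
The same holds with "$\le c(x)$" in both events.

*Lemma 1:* Suppose that $\max_{a\in\mathcal A}\Gamma(a)\le\kappa$ with probability at least $1-e^{-t}$. Then, with probability at least $1-5e^{-t}$,
$$\max_{x\in\mathcal K}\big|\,\|Ax\|_2-\|Ux\|_2\,\big|\le\frac{\kappa}{1-\epsilon}+C\sqrt{\frac{t+\log m}{r_*}} .$$

*Proof:* Rounding a nonnegative $a$ in the unit ball down to $\mathcal A$ leaves a nonnegative remainder of norm at most $\epsilon$. Since $\Gamma$ is sublinear, the assumed event implies $\Gamma(a)\le\kappa'=\kappa/(1-\epsilon)$ for all such $a$.

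Let $\zeta_i\in\mathbb R$ and $h_i\in\mathbb R^{r_i}$ be further independent standard Gaussians. For $x\in\mathcal K$, let $f_i$ be the part of $Ux$ in $B_i$. For a unit vector $v=(v_i)$ with $v_i\in\mathbb R^{r_i}$, define
$$X_{x,v}=\sum_ir_i^{-1/2}\big(\langle v_i,G_if_i\rangle+\zeta_i\|v_i\|_2\|f_i\|_2\big),$$
$$Y_{x,v}=\sum_ir_i^{-1/2}\big(\|f_i\|_2\langle h_i,v_i\rangle+\|v_i\|_2\langle g_i,f_i\rangle\big).$$
The difference of their covariances is
$$\sum_ir_i^{-1}\big(\|v_i\|_2\|v_i'\|_2-\langle v_i,v_i'\rangle\big)\big(\|f_i\|_2\|f_i'\|_2-\langle f_i,f_i'\rangle\big).$$
It is nonnegative, and it vanishes when $x=x'$.

Put $\tau=(1+\sqrt{2t+2\log2m})/\sqrt{r_*}$. By Gaussian concentration, each of the events
$$\max_i\big|r_i^{-1/2}\|h_i\|_2-1\big|\le\tau,\qquad\max_ir_i^{-1/2}|\zeta_i|\le\tau$$
has probability at least $1-e^{-t}$. The first event and the assumed one give $|\max_vY_{x,v}-\|Ux\|_2|\le\kappa'+\tau$ for all $x$. The second gives $|\max_vX_{x,v}-\|Ax\|_2|\le\tau$. Apply both parts of Theorem 4. ∎

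The next lemma is the main step. Call $\mathcal A_0\subset\mathcal A$ *hereditary* if it is closed under setting entries to zero.

*Lemma 2:* Let $\mathcal A_0$ be hereditary. For $a\in\mathcal A_0$, let $\Phi_a:\mathbb R^p\to\mathbb R$ be a deterministic convex function with 2-Lipschitz gradient. Suppose that, whenever $a^-$ is obtained from $a\in\mathcal A_0$ by setting a nonzero entry $a_i$ to zero,
$$\mathbb E\,\Phi_a\big(z+(1+\epsilon)a_ir_i^{-1/2}g_i\big)\le\Phi_{a^-}(z)\qquad\text{for all }z. \tag{8}$$
Then, with probability at least $1-e^{-t}$, every $a\in\mathcal A_0$ admits a vector $z_a$ such that
$$\|z_a-g(a)\|_2^2\le\Delta,\qquad\Phi_a(z_a)\le\Phi_0(0)+\Delta, \tag{9}$$
where $\Delta=8\big(t+\log(6m^2/\epsilon)\big)/(\epsilon r_*)$.

*Proof:* Set $z_0=0$. For $a\ne0$, list its nonzero entries in nonincreasing order, breaking ties by index. Let $a_i$ be the last entry, let $a^-$ be $a$ with this entry set to zero, and write $z=z_{a^-}$ and $s=a_ir_i^{-1/2}$.

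Let $u$ be the unit vector along the part of $\nabla\Phi_a(z)$ in $B_i$. If that part vanishes, let $u$ be a fixed unit vector supported on $B_i$. Define
$$\xi_a=\langle g_i,u\rangle,\qquad\tilde g=g_i-\xi_au,\qquad z_a=z+s\tilde g.$$
Thus we delete the one direction in which the increment affects $\Phi_a$ to first order.

The vectors $z$ and $u$ depend only on the blocks used by $a^-$. Condition on those blocks. Then $\xi_a$ is standard normal and independent of $\tilde g$. Consider
$$H(y)=s^{-2}\big[\Phi_a(z+sy)-\Phi_a(z)-s\langle\nabla\Phi_a(z),y\rangle\big].$$
This function is convex and nonnegative, vanishes at 0, and has 2-Lipschitz gradient. From
$$0\le H\big(y-\tfrac12\nabla H(y)\big)\le H(y)-\tfrac14\|\nabla H(y)\|_2^2$$
we see that $\sqrt H$ is 1-Lipschitz. Hence
$$\omega_a=\Big(\sqrt{H(\tilde g)}-\sqrt{\mathbb EH(\tilde g)}\Big)_+$$
satisfies $\Pr(\omega_a>y)\le e^{-y^2/2}$ for $y>0$. The cost $\Xi_a=\omega_a^2+\xi_a^2$ therefore obeys the conditional bound
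$$\mathbb E\,e^{\Xi_a/4}\le2\sqrt2<3. \tag{10}$$

Jensen's inequality gives $\mathbb EH(\tilde g)\le\mathbb EH(g_i)$, and convexity gives $(1+\epsilon)H(g_i)\le H((1+\epsilon)g_i)$. Consequently,
$$H(\tilde g)\le(1+\epsilon)\mathbb EH(\tilde g)+(1+1/\epsilon)\omega_a^2\le\mathbb EH\big((1+\epsilon)g_i\big)+2\Xi_a/\epsilon .$$
Since $\tilde g$ is orthogonal to $\nabla\Phi_a(z)$, assumption (8) yields
$$\Phi_a(z_a)=\Phi_a(z)+s^2H(\tilde g)\le\Phi_{a^-}(z_{a^-})+\frac{2a_i^2\,\Xi_a}{\epsilon r_*}. \tag{11}$$

Now suppose that $a$ has $j$ nonzero entries $\alpha_1\ge\dots\ge\alpha_j$, and let $\Xi_1,\dots,\Xi_j$ be the costs of the steps that build $z_a$. Put $c=t+\log(6m^2/\epsilon)$. Iterating (10) gives
$$\Pr(\Xi_1+\dots+\Xi_j>4cj)\le(3e^{-c})^j.$$
At most $(m^2/\epsilon)^j$ members of $\mathcal A$ have $j$ nonzero entries. So, except with probability $\sum_{j\ge1}(e^{-t}/2)^j\le e^{-t}$, we have $\Xi_1+\dots+\Xi_j\le4cj$ for every $a\in\mathcal A_0$.

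On this event, the same bound holds for every initial segment of the construction. Since the $\alpha_l$ are nonincreasing, summation by parts gives
$$\sum_l\alpha_l^2\,\Xi_l\le4c\sum_l\alpha_l^2\le4c.$$
Summing (11) proves the second inequality in (9). The deleted components lie in different blocks, so $\|z_a-g(a)\|_2^2\le4c/r_*\le\Delta$. ∎

We apply Lemma 2 to sums of functions of single coordinates of $U^{\mathsf T}z$. Condition (8) then involves only the variances
$$v_a(j)=(1+\epsilon)^2\sum_ia_i^2w_{ij}/r_i,$$
and not the correlations between coordinates. For a general $U$, these variances depend on $a$ and cannot be fixed in advance. We therefore need a potential that works at all variances simultaneously.

*Lemma 3:* Let $b=\sqrt{2L/(1-\epsilon)}$ and $\beta=e^{1/\epsilon-L}$. There is a continuous function $W$ on $\mathbb R\times[0,\infty)$ with $0\le\partial_u^2W\le2$ such that, for all $u\in\mathbb R$ and $v,s\ge0$,
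$$(|u|-b\sqrt v)_+^2\le W(u,v)\le u^2,\qquad\mathbb E\,W(u+\sqrt sZ,v+s)\le W(u,v)+\beta s. \tag{12}$$

*Proof:* Define an even function $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(y)=2\min\big\{1,e^{(1-\epsilon)(y^2-b^2)/2}\big\}.$$
Set $W(u,v)=v\varphi(u/\sqrt v)$ for $v>0$, and $W(u,0)=u^2$. The bounds on $\partial_u^2W$ and on $W$ are immediate, and the latter give continuity at $v=0$.

For $v>0$ and $y=u/\sqrt v$,
$$\tfrac12\partial_u^2W+\partial_vW=\Lambda(y),\qquad\Lambda(y)=\tfrac12\varphi''(y)+\varphi(y)-\tfrac12y\varphi'(y).$$
By Itô's formula, it suffices to show that $\Lambda\le\beta$ on $[0,\infty)$.

For $y>b$, we have $2\Lambda'=\varphi'-2y\le0$. For $0<y<b$, we have $2\Lambda'=\varphi'-\epsilon y\varphi''$ and
$$\varphi'(y)\le\varphi''(y)\int_0^ye^{-(1-\epsilon)y(y-s)/2}\,ds\le\frac{2\varphi''(y)}{(1-\epsilon)y}.$$
So $\Lambda$ is nonincreasing beyond $y_0=\sqrt{2/(\epsilon(1-\epsilon))}$. Since $\varphi'$ is convex on $[0,\infty)$, we also have $\varphi\le y\varphi'/2$. Hence $\Lambda\le\varphi''(y_0)/2\le\beta$ on $[0,y_0]$. ∎

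*Proof of Theorem 1:* Let $\mathcal K$ be the unit ball of $\|\cdot\|_*$, so that $\Gamma(a)=\|U^{\mathsf T}g(a)\|_\Theta$. Take $\mathcal A_0=\mathcal A$ and
$$\Phi_a(z)=\sum_j\Big[W\big((U^{\mathsf T}z)_j,v_a(j)\big)-\beta v_a(j)\Big].$$
Since $\|U\|=1$, Lemma 3 verifies the assumptions of Lemma 2. Also $\Phi_0(0)=0$.

Using $|u|\le b\sqrt v+W(u,v)^{1/2}$ and (9), we get
$$\Gamma(a)\le b\max_{\theta\in\Theta}\Big(\sum_j\theta_jv_a(j)\Big)^{1/2}+\Big(\beta\sum_jv_a(j)+\Delta\Big)^{1/2}+\sqrt\Delta .$$
Now $\sum_j\theta_jw_{ij}\le d_i$ and $\sum_jw_{ij}=k_i$. By Lemma 1, the left side of (4) is therefore bounded on $\mathcal K$ by
$$\frac{1+\epsilon}{(1-\epsilon)^{3/2}}\max_i\sqrt{\frac{2Ld_i}{r_i}}+C_\epsilon\max_i\sqrt{\frac{k_ie^{-L}+t+\log m}{r_i}} .$$
This is at most $\delta$ under (3), provided the present $\epsilon$ is small enough and the constant in (3) is large enough. ∎

*Proof of Theorem 2:* Let $\mathcal K$ be the set of unit vectors with the prescribed sparsity, and put $\kappa_0^2=\max_ir_i^{-1}\sum_l\nu_{il}\Psi(\sigma_l)$.

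For $a\in\mathcal A$, the $J$ numbers $N_l\Psi(\sigma_l)\max_{j\in X_l}v_a(j)$ have sum at most $(1+\epsilon)^2\kappa_0^2$. Round each up to a positive multiple of $\epsilon\kappa_0^2/J$, and write the result as $N_l\Psi(\sigma_l)\bar v_l$. Then
$$\sum_lN_l\Psi(\sigma_l)\bar v_l\le(1+4\epsilon)\kappa_0^2, \tag{13}$$
and at most $(9/\epsilon)^J$ vectors $\bar v$ arise.

Fix one such $\bar v$. Let $\mathcal A_0$ be the hereditary set of those $a$ with $v_a(j)\le\bar v_l$ for all $l$ and $j\in X_l$. With $\tau_l=q_{\sigma_l}\sqrt{\bar v_l}$, define
$$\psi_l(u)=\begin{cases}(1+1/\epsilon)(|u|-\tau_l)_+^2,&|u|\le(1+\epsilon)\tau_l,\\ u^2-(1+\epsilon)\tau_l^2,&\text{otherwise.}\end{cases}$$
This function is convex and nonnegative, has a $(4/\epsilon)$-Lipschitz derivative, and satisfies
$$u^2-(1+\epsilon)\tau_l^2\le\psi_l(u)\le(u^2-\tau_l^2)_+ .$$
The functions
$$\Phi_a(z)=\frac\epsilon2\sum_l\sum_{j\in X_l}\mathbb E\,\psi_l\Big((U^{\mathsf T}z)_j+\sqrt{\bar v_l-v_a(j)}\,Z\Big)$$
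satisfy the assumptions of Lemma 2, with equality in (8). Apply that lemma with $t+J\log(9/\epsilon)$ in place of $t$, and take a union bound over $\bar v$.

For every permitted support $T$, Jensen's inequality and (9) give
$$\|(U^{\mathsf T}z_a)_T\|_2^2\le\sum_lN_l\bar v_l\Big[(1+\epsilon)\sigma_lq_{\sigma_l}^2+\mathbb E(Z^2-q_{\sigma_l}^2)_+\Big]+\frac{2\Delta}\epsilon .$$
By (6), the bracket is at most $(1+\epsilon)\Psi(\sigma_l)$. Together with (13), this shows that
$$\max_{a\in\mathcal A}\Gamma(a)\le(1+4\epsilon)\kappa_0+C_\epsilon\sqrt{(J+t+\log m)/r_*}$$
with probability at least $1-e^{-t}$. Lemma 1 and (7) complete the proof. ∎

The single-support bound in Remark 4 follows from Lemmas 1 and 2 in the same way, with $\Phi_a(z)=\sum_{j\in T}[(U^{\mathsf T}z)_j^2-v_a(j)]$.

## III. PROOF OF THE CONVERSE

We arrange the blocks in $J$ groups of rapidly increasing size. The columns of level $l$ meet only groups $l$ and $l+1$. A sparse vector in level $l$ can hide a given residual from the measurements of group $l$, but it leaves a new residual in group $l+1$. When $\rho<\Psi(\sigma)$, the support can be chosen so that these residuals shrink geometrically.

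Approximate $u\mathbf 1\{|u|>q_\sigma\}/\Psi(\sigma)$ in Gaussian $L_2$ and rescale. This gives an odd Lipschitz function $\chi$, vanishing on $[-q,q]$ for some $q>q_\sigma$, such that
$$\mathbb E[Z\chi(Z)]=1,\qquad\mathbb E[\chi(Z)^2]=1/\gamma,\qquad\rho<\gamma<1.$$
Define $\lambda\in(0,1)$ by
$$\lambda^2=\frac{\rho(1-\gamma)}{(1-\rho)\gamma},$$
and fix $J$ with $\lambda^{J-1}<\eta$. All limits below are taken with $\chi$ and $J$ fixed.

We need two ingredients. The first produces the sparse vectors.

*Lemma 4:* Let $F:\mathbb R^D\to\mathbb R^M$ be a uniformly random isometry, where $M=D^2$ and $D\to\infty$. With probability tending to one, the following holds uniformly over $\|w\|_2=1+o(1)$. The vector $x=M^{-1/2}\chi(\sqrt MFw)$, with $\chi$ applied entrywise, has at most $\sigma M$ nonzero entries and satisfies
$$\|F^{\mathsf T}x-w\|_2=o(1),\qquad\|x\|_2^2=1/\gamma+o(1).$$

*Proof:* Write $F=G(G^{\mathsf T}G)^{-1/2}$, where $G$ is an $M\times D$ standard Gaussian matrix. Then $\|F-G/\sqrt M\|\to0$ in probability. Choose a Lipschitz function $\chi_0:\mathbb R\to[0,1]$ that equals 1 outside $[-q,q]$ and has $\mathbb E\chi_0(Z)<\sigma$.

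For unit vectors $u,w$, the averages over $j\le M$ of
$$(Gu)_j\,\chi((Gw)_j),\qquad\chi((Gw)_j)^2,\qquad\chi_0((Gw)_j)$$
have means $\langle u,w\rangle$, $1/\gamma$ and $\mathbb E\chi_0(Z)$. The summands are independent and subexponential. By Bernstein's inequality, a deviation of fixed size $\alpha\in(0,1)$ has probability at most $2e^{-c\alpha^2M}$. This can be summed over an $\alpha$-net of at most $(3/\alpha)^{2D}$ pairs $(u,w)$.

On bounded sets, the three averages are Lipschitz in $u$, in $w$, and in $G/\sqrt M$ with the operator norm, with constants independent of $D$. So we may pass from the net to all $u,w$, and from $G/\sqrt M$ to $F$. Finally, let $\alpha\to0$. ∎

The second ingredient is an embedding with which no block-diagonal design can align, except in a few directions.

*Lemma 5:* Let $k$ be large and $M\ge k^4$. For some $m'\in[M^2,M^3]$, there is an isometry $V:\mathbb R^M\to\mathbb R^{m'k}$ with entries $\pm(m'k)^{-1/2}$ and the following property. If $P=\operatorname{diag}(P_1,\dots,P_{m'})$, where each $P_c$ is an orthogonal projection of rank $\alpha k$ in $\mathbb R^k$, then
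$$\|V^{\mathsf T}PV-\alpha I\|_F^2\le2k.$$

*Proof:* There is a list of $O(k^2M^2)$ matrices $S_c\in\{\pm1\}^{k\times M}$ whose entries are 4-wise independent uniform signs when $c$ is uniform [21]. Repeat the list, if necessary, to reach the stated length. Let block $c$ of $V$ be $(m'k)^{-1/2}S_c$. Then $V^{\mathsf T}V=I$.

Put $E=V^{\mathsf T}PV-\alpha I$. Every entry of $S_cES_c^{\mathsf T}-(\operatorname{tr}E)I$ has second moment at most $2\|E\|_F^2$. By the Cauchy–Schwarz inequality,
$$\|E\|_F^2=\frac1k\,\mathbb E_c\operatorname{tr}\Big[P_c\big(S_cES_c^{\mathsf T}-(\operatorname{tr}E)I\big)\Big]\le\frac1k\cdot\sqrt k\cdot\sqrt2\,k\|E\|_F .$$
This is the claim. ∎

*Proof of Theorem 3:* We first construct $U$. Let $\mathcal H_1=\mathcal H_1'$ be the coordinate space of $k$ blocks. Suppose that $\mathcal H_l'$ has been defined and has dimension $D_l$. Put $N_l=D_l^2$ if $l<J$, and $N_J=D_J$. Choose a uniformly random isometry $F_l:\mathcal H_l'\to\mathbb R^{N_l}$, and let $Q_l=I-F_lF_l^{\mathsf T}$.

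For $l<J$, Lemma 5 provides an isometry $V_l$ from $\mathbb R^{N_l}$ into the coordinate space $\mathcal H_{l+1}$ of a new group of blocks. Let $\mathcal H_{l+1}'$ be the orthogonal complement of the range of $V_lQ_l$ in $\mathcal H_{l+1}$. Define
$$U(x_1,\dots,x_J)=\sum_{l\le J}F_l^{\mathsf T}x_l+\sum_{l<J}V_lQ_lx_l .$$
Since $Q_J=0$, this is an isometry of $\bigoplus_l\mathbb R^{N_l}$ onto $\bigoplus_l\mathcal H_l$. All dimensions are polynomial in $k$.

Next we check (i). A block $i$ in group $l$ meets only levels $l-1$ and $l$. For $j\in X_l$, the number $w_{ij}$ is at most the squared length of the projection of a unit vector onto a random $k$-dimensional subspace of $\mathbb R^{N_l}$. It exceeds $(1+\eta/2)k/N_l$ with probability at most $e^{-c_\eta k}$. For $j\in X_{l-1}$, it is at most the squared Frobenius norm $N_{l-1}/m'$ of one block of $V_{l-1}$, so $\nu_{i,l-1}\le1$. A union bound lets us fix the $F_l$ so that (i) holds, together with the conclusion of Lemma 4 for every $l<J$.

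It remains to prove (ii). Let $R$ be given. In the kernel of each block of $R$, choose a subspace of dimension $k-\lfloor\rho k\rfloor$. Let $P^{(l)}$ be the orthogonal projection onto the sum of these subspaces over group $l$. Let $w_1$ be a centered Gaussian vector with covariance $P^{(1)}/\operatorname{tr}P^{(1)}$. For $l=1,\dots,J-1$, define
$$x_l=N_l^{-1/2}\chi\big(\sqrt{N_l}F_lw_l\big),\qquad y_l=Q_lx_l,$$
$$f_l=\frac{P^{(l+1)}V_ly_l}{1-\rho},\qquad w_{l+1}=\frac{f_l-V_lQ_lV_l^{\mathsf T}f_l}{\lambda}\in\mathcal H_{l+1}' .$$
Note that $Rw_1=0$ and $Rf_l=0$. Below, $o(1)$ denotes a scalar or vector whose norm tends to zero in probability, uniformly in $R$.

Each $y_l$ is an odd Lipschitz function of $w_1$, with a constant independent of $k$ and $R$. Also $\operatorname{tr}P^{(1)}\ge(1-\rho)k^2$. The Gaussian Poincaré inequality therefore gives $\|\mathbb Ey_ly_l^{\mathsf T}\|=O(k^{-2})$. By Lemma 5, with $\alpha=1-\lfloor\rho k\rfloor/k$,
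$$\mathbb E\big\|(V_l^{\mathsf T}P^{(l+1)}V_l-\alpha I)y_l\big\|_2^2=O(1/k).$$
Consequently,
$$V_l^{\mathsf T}f_l=y_l+o(1),\qquad\|f_l\|_2^2=\frac{\langle y_l,V_l^{\mathsf T}f_l\rangle}{1-\rho}=\frac{\|y_l\|_2^2}{1-\rho}+o(1). \tag{14}$$

We claim that $\|w_l\|_2=1+o(1)$ for every $l$. This holds for $l=1$. If it holds for some $l<J$, then Lemma 4 gives
$$F_l^{\mathsf T}x_l=w_l+o(1),\qquad\|y_l\|_2^2=1/\gamma-1+o(1).$$
By (14) and orthogonality,
$$\lambda^2\|w_{l+1}\|_2^2=\|f_l\|_2^2-\|y_l\|_2^2+o(1)=\frac\rho{1-\rho}\Big(\frac1\gamma-1\Big)+o(1)=\lambda^2+o(1).$$
This proves the claim.

Regard $x_l$ as a vector supported on level $l$. The relations above give
$$Ux_l=w_l+V_ly_l+o(1)=w_l-\lambda w_{l+1}+f_l+o(1).$$
For $x=\sum_{l<J}\lambda^{l-1}x_l$, the sum telescopes:
$$Ux=w_1+\sum_{l<J}\lambda^{l-1}f_l-\lambda^{J-1}w_J+o(1).$$
Thus $\|RUx\|_2\le(\lambda^{J-1}+o(1))\|R\|$. With probability tending to one, $x$ has the required sparsity and $\|x\|_2\ge\|x_1\|_2\ge1$. Choose such a realization and normalize it. ∎

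## IV. APPLICATION: RECOVERY IN COHERENT BASES

### A. Problem Setup and Reconstruction

Let $U$ be any orthogonal matrix, and suppose that $y=Ax+e$, where $x$ has an unknown admissible support. Finding the best admissible support for a given vector is an integer packing problem. Because (4) covers fractional supports, its linear relaxation can be used instead. This gives the following variant of iterative hard thresholding [22].

*Reconstruction:* Start from $x^0=0$. Given $x^s$, compute
$$u=x^s+A^{\mathsf T}(y-Ax^s),\qquad\theta\in\arg\max_{\theta'\in\Theta}\sum_j\theta'_ju_j^2,\qquad x^{s+1}=\theta u .$$
Each step solves one linear program.

*Theorem 5:* Suppose that $|\,\|Az\|_2^2-\|z\|_2^2\,|\le\|z\|_*^2/12$ for all $z$. This holds, in particular, under (4) with $\delta=1/25$. Then, for every $x$ with admissible support and every $e$,
$$\|x^s-x\|_2\le2^{-s}\|x\|_2+7\|e\|_2 .$$

*Proof:* Let $T$ be the support of $x$, and put
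$$h=u-x=(I-A^{\mathsf T}A)(x^s-x)+A^{\mathsf T}e.$$
Polarization and duality give
$$\|h\|_\Theta\le\tfrac16\|x^s-x\|_*+\sqrt{13/12}\,\|e\|_2 .$$
Comparing $\theta$ with the indicator of $T$ gives
$$\sum_{j\in T}(1-\theta_j)u_j^2\le\sum_{j\notin T}\theta_jh_j^2\le\|h\|_\Theta^2 .$$
Now $x^{s+1}-x=h_T-((1-\theta)u)_T+(\theta h)_{T^c}$. By (2), each of these three terms has dual norm at most $\|h\|_\Theta$. Hence
$$\|x^{s+1}-x\|_*\le\tfrac12\|x^s-x\|_*+3.5\|e\|_2,$$
and the result follows by iteration. ∎

### B. Fourier Measurements of Wavelet-Sparse Signals

Let $p$ be a power of two. Let $U$ map the coefficients of a signal in a periodized orthonormal wavelet basis to its sine–cosine Fourier coefficients. Both bases contain the constant vector, so $\mu=\sqrt p$, and the bound of [1] gives no compression.

Divide the frequencies into any $m$ bands, keeping the sine and cosine of each frequency together. Take the $1+\log_2p$ wavelet scales as levels. The wavelets of one scale are cyclic shifts of each other, so $w_{ij}$ is constant on each level. Hence $\sum_i\nu_{il}=N_l$.

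Suppose that level $l$ has at most $S_l\in[1,N_l]$ nonzero coefficients, and let $\delta\le1$. Allocating rows by (7) gives distortion at most $\delta$, with probability at least $1-5e^{-t}$, using
$$n\le\delta^{-2}\Big[(1+\epsilon)\sum_lN_l\Psi(S_l/N_l)+C_\epsilon m(t+\log p)\Big]$$
rows in total. The leading term is the one that Gordon's inequality [17] gives for a dense Gaussian matrix on the same model. Relative to that bound, mixing only within frequency bands costs the factor $1+\epsilon$ and the additive term.

## V. DISCUSSION

For Gaussian row mixing, the loads control the RIP for every orthogonal matrix. Not knowing the support multiplies the leading term of the per-block count by about $2\log(k/d)$. For dense matrices, such a logarithm is needed only for good conditioning. Theorem 3 shows that, under a block constraint, it can be needed for any stability at all.

The results have four limitations.

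- Theorems 1 and 2 use Gaussian entries and at least order $\log m$ rows in every block. For Gaussian blocks this term cannot be omitted, as the column norms for $U=I$ show. The one-row matrices of [1] are covered only by Proposition 1, whose logarithms we have not optimized.
- Theorem 3 is a worst-case statement about constructed matrices. It does not say that Fourier or wavelet transforms need the rate $\Psi(\sigma)$.
- Theorem 3 bounds the largest per-block rate. It does not bound the total number of rows when rows may be reallocated between blocks.
- For arbitrary $U$ and all admissible supports, the upper and lower bounds agree only as $d/k\to0$. We do not know the exact worst-case rate at fixed $d/k$.

We close with the connections to earlier work. The closest results are [1] and [7]. Nelson, Price and Wootters [9] also mix rows within buckets, starting from incoherent ensembles. Coherent transforms have been treated by variable-density and multilevel sampling [10]–[12], with polylogarithmic losses. Support-dependent quantities related to the loads appear in [13] and [14], where the guarantees concern one fixed support. Sharp estimates for one fixed subspace are also available from the matrix concentration theory of [25].

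Several tools are borrowed. A blockwise form of Gordon's inequality appears in [18]. Processing weights in order of magnitude, and conditioning on the larger ones, is an idea of Cherapanamjeri and Nelson [19], who use it with a loss of five logarithms. A single potential shared across all magnitudes also drives [5]. The additional step in Lemma 2 is the deletion of the gradient direction, which prevents errors from accumulating across magnitudes. Lemma 3 is in the tradition of the special functions used for martingale inequalities, as in [20]. The Appendix combines the chaining of [3] with the shattering argument of [24].

## APPENDIX
## PROOF OF PROPOSITION 1

A set $\mathcal Y\subset\mathbb R^m$ *$u$-shatters* a set $I$ of coordinates if there are numbers $c_i$ such that, for all signs $\varepsilon_i$, some $y\in\mathcal Y$ has $\varepsilon_i(y_i-c_i)\ge u$ on $I$. We use the following result of [23]. If $0<u\le1$ and $\mathcal Y\subset[-1,1]^m$ $u$-shatters no set of more than $s\ge1$ coordinates, then $\mathcal Y$ has an $\ell_\infty$-net of radius $Cu$ and cardinality at most $\exp(Cs\log^2(2m/u))$.

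Let $A_1,\dots,A_m$ be the rows of $A$, with discarded rows set to zero. They are independent, and $\mathbb EA^{\mathsf T}A=U^{\mathsf T}U$. Let $D$ be the maximum in the proposition, and put $b=\max_i\|A_i\|_\Theta$. Before sampling and scaling, entry $(i,j)$ is subgaussian with variance $w_{ij}$. Since $m\le N$,
$$\mathbb Eb^2\le C\log N\,\max_i(d_i/\pi_i). \tag{15}$$

Fix $A$, and let $\mathcal Y=\{Ax:\|x\|_*\le1\}\subset[-b,b]^m$. For independent random signs, the expected maximum over $j$ of
$$\Big|\sum_{i\in I}\varepsilon_iA_{ij}\Big|\Big/\Big(\sum_{i\in I}A_{ij}^2\Big)^{1/2}$$
is at most $C\sqrt{\log N}$, with $0/0=0$. If $I$ is $u$-shattered, it follows that
$$u|I|\le\mathbb E\Big\|\sum_{i\in I}\varepsilon_iA_i\Big\|_\Theta\le Cb\sqrt{|I|\log N}.$$
So, for $b/m\le u\le b$, the logarithm of the $\ell_\infty$ covering number of $\mathcal Y$ at radius $u$ is at most $Cb^2u^{-2}\log^3N$.

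Every $y\in\mathcal Y$ has $\|y\|_2^2\le1+D$. The process $\sum_i\varepsilon_iy_i^2$ therefore has subgaussian increments in the metric $2\sqrt{1+D}\,\|y-y'\|_\infty$. It changes by at most $2b\sqrt{1+D}$ when $\|y-y'\|_\infty\le b/m$. Symmetrization, Dudley's inequality down to the scale $b/m$, and the Cauchy–Schwarz inequality give
$$\mathbb ED\le C\log^{5/2}N\,\sqrt{\mathbb Eb^2\,(1+\mathbb ED)} .$$
By (15) and the assumption on $\pi_i$, this implies $\mathbb ED\le\del\!$ $\frac{\delta}{2}\sqrt{1+\mathbb ED}$, and hence $\mathbb ED\le\delta$. ∎
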